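# Proper Sparsification of Suprema of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

De, Nadimpalli, O'Donnell and Servedio approximate the supremum of a centered Gaussian process by the maximum of $O_\varepsilon(1)$ of its variables, each shifted by a constant. They observe that without shifts, $N$ independent variables require $N^{1-c(\varepsilon)}$ terms. We ask whether any process is harder to sparsify than this one, and show that asymptotically none is. For fixed $\rho=1-\varepsilon$, any $N$ centered jointly Gaussian variables contain
$$(1+o(1))\,\rho\,N^{\rho^2}\Big(e^{-\gamma}\sqrt{4\pi\ln N}\Big)^{1-\rho^2}$$
variables that retain a $\rho$ fraction of the expected maximum, where $\gamma$ is Euler's constant. This is sharp, including the leading constant. The main ingredient is a concavity theorem: Fernique's functional is concave in the covariance matrix.

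We give three applications of the theorem and its method:

- **Norms.** A norm with $N$ facets is approximated to within a factor $1-\varepsilon$, on most of Gaussian space, by $N^{(1-\varepsilon)^2+o(1)}$ of its own facets.
- **Convex sets.** An intersection of $N$ halfspaces of width at most $r$ is $\varepsilon$-close to the intersection of $N^{1-\Omega(\varepsilon/r^2)}+O(\varepsilon^{-2})$ of them. The order $\varepsilon/r^2$ is optimal.
- **Subset selection.** There is a randomized polynomial-time approximation scheme for choosing $k$ out of $N$ correlated centered Gaussians so as to maximize their expected maximum.

## 1 Introduction

A sparsifier is called *proper* if it is obtained by discarding parts of an object and changing nothing else. Bounded-width CNF formulas, for example, have proper sparsifiers of constant size [LWZ21]. This paper determines the size of proper sparsifiers for suprema of Gaussian processes.

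**Background: Sparsifying with Shifts.** For $T\subset\mathbb R^n$ and $g\sim N(0,I_n)$, write
$$X_t=t\cdot g,\qquad f_T(x)=\sup_{t\in T}t\cdot x,\qquad w(T)=\mathbb E f_T(g).$$
Every finite centered Gaussian process has this form. De, Nadimpalli, O'Donnell and Servedio [DNOS24] found $S\subseteq T$ of size $O_\varepsilon(1)$ and constants $c_s$ such that $\max_{s\in S}(X_s+c_s)$ is within $\varepsilon w(T)$ of $f_T(g)$ in $L^1$. Nadimpalli [Nad26] obtained the optimal size $\exp(O(1/\varepsilon^2))$.

**Sparsifying without Shifts.** If $S\subseteq T$ then $f_S\le f_T$, so the $L^1$ error of $f_S$ is $w(T)-w(S)$. Let $s(N,\varepsilon)$ be the least $k$ such that every set $T$ of at most $N$ points, in any dimension, has a subset $S$ of at most $k$ points with $w(S)\ge(1-\varepsilon)w(T)$.

Let $a_k$ be the expected maximum of $k$ independent standard Gaussians. If $T$ is orthonormal, every $k$-point subset retains the fraction $a_k/a_N\approx\sqrt{\ln k/\ln N}$ of $w(T)$. Section 6.1 of [DNOS24] uses this example to rule out proper sparsifiers of constant size. It does not address upper bounds, and correlations might conceivably force one to keep almost all of $T$. Are independent variables the worst case?

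**This Work.** We show that asymptotically they are.

**Theorem 1.** *Let $|T|=N$. Form $T=T_N\supset T_{N-1}\supset\cdots$ by repeatedly deleting a point whose removal decreases $w$ the least. There is a universal constant $C$ such that, for all $2\le k\le N$,*
$$w(T_k)\ \ge\ \Big(1-\frac{C}{\ln^2k}\Big)\frac{a_k}{a_N}\,w(T).\tag{1}$$
*Consequently, for fixed $\varepsilon\in(0,1)$ and $\rho=1-\varepsilon$, as $N\to\infty$,*
$$s(N,\varepsilon)=(1+o(1))\,\rho\,N^{\rho^2}\Big(e^{-\gamma}\sqrt{4\pi\ln N}\Big)^{1-\rho^2}.\tag{2}$$

For example, about $N^{1/4}$ of the variables always carry half of the expected maximum. Geometrically, the regular simplex is asymptotically the hardest $N$-vertex polytope to approximate in mean width by a subset of its vertices.

The proof rests on a second result. For a covariance matrix $\Sigma$, a vector $X\sim N(0,\Sigma)$ and a positive probability vector $p\in\mathbb R^N$, define
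$$F(\Sigma,c)=\mathbb E\max_i(X_i+c_i),\qquad W_p(\Sigma)=\inf_{c\in\mathbb R^N}\{F(\Sigma,c)-p\cdot c\}.$$
Any random index $\tau$ with law $p$, however it is coupled to $X$, satisfies
$$\mathbb E X_\tau\le W_p(\Sigma).\tag{3}$$
By Kantorovich duality the best coupling attains equality, so $W_p$ is *Fernique's functional* (see [Tal21]).

**Theorem 2.** *For every $p$, the map $\Sigma\mapsto W_p(\Sigma)$ is concave on the positive semidefinite matrices.*

### 1.1 Applications

The first two results are proper counterparts of the two applications in [DNOS24]. We write $\mathrm{Vol}$ for standard Gaussian measure.

**Theorem 3 (Norms).** *Fix $\varepsilon\in(0,1)$. Every symmetric set $T$ of $N$ points has a symmetric subset $S$ with $|S|\le N^{(1-\varepsilon)^2+o(1)}$ and*
$$\Pr\big[(1-\varepsilon)f_T(g)\le f_S(g)\le f_T(g)\big]\ge1-o(1).$$
*The $o(1)$ terms are uniform in $T$, and the exponent is optimal.*

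**Theorem 4 (Convex sets).** *Let $r\ge1$ and $\varepsilon\in(0,1)$. Let $K$ be an intersection of $N$ halfspaces $\{x:t\cdot x\le r_t\}$ with $\|t\|=1$ and $r_t\le r$. Then some $N^{1-\varepsilon/(100r^2)}+O(\varepsilon^{-2})$ or fewer of these halfspaces have an intersection $L$ with $\mathrm{Vol}(L\setminus K)\le\varepsilon$. For $\varepsilon\le1/100$, the exponent cannot be lowered below $1-100\varepsilon/r^2$.*

**Theorem 5 (Subset selection).** *Given $T\subset\mathbb R^n$ with $|T|=N$, an integer $2\le k<N$ and $\varepsilon>0$, a randomized algorithm running in time $\mathrm{poly}(N,n,1/\varepsilon)$ finds, with high probability, a $k$-point set $S\subset T$ with*
$$w(S)\ge\big(1-a_k^{-2}-\varepsilon\big)\max_{S'\subset T,\ |S'|=k}w(S').$$

Since $a_k^2\sim2\ln k$, using exhaustive search when $k\le e^{O(1/\varepsilon)}$ turns this into an approximation scheme for every $k$.

### 1.2 Techniques

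Let $p_i$ be the probability that $X_i$ is the maximum. Let $D_i$ be the density at zero of its lead $X_i-\max_{j\ne i}X_j$, so that $D_i$ measures how often $X_i$ is nearly tied for first place.

Ehrhard's inequality shows that deleting $X_i$ costs at most about $p_i^2/D_i$. We therefore need to show that near-ties are frequent. The numbers $D_i$ are also the rates at which the expected maximum grows when independent noise is added to the variables. Theorem 2 bounds these rates from below by comparing the process with the noise alone. The result is an inequality, (8) below, which is an equality for independent standard Gaussians.

To prove Theorem 2, we express the second variation of $W_p$ through the distance of a linear vector field from a space of gradients. We bound this distance by solving a divergence equation with a sharp $L^2$ estimate.

### 1.3 Discussion

The size of the error term in (1) matters. Doubling $k$ changes $a_k$ by a relative amount of order $1/\ln k$, so an error of that order would leave the constant in (2) undetermined.

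We do not know whether the error term can be removed for the best $k$-point subset. For $k=2$ it can: the statement then reads $w(T)\le a_N\,\mathrm{diam}(T)/\sqrt2$, which follows from the Sudakov–Fernique inequality.

### 1.4 Related Work

**Sparsification.** The closest works are [DNOS24, Nad26], whose sparsifiers use shifts. A net combined with Sudakov's minoration gives (1) up to a constant factor, which says nothing about $s(N,\varepsilon)$ for small $\varepsilon$. Reisner, Schütt and Werner [RSW01] approximate polytopes by deleting one vertex or facet at a time. Their bounds concern volume, with $N$ exponential in the dimension.

**Gaussian partitions.** We use Theorem 2 through inequality (7). When the weights there are equal, (7) follows from the Gaussian multi-bubble theorem of Milman and Neeman [MN22] and Cauchy–Schwarz. That observation suggested our approach. We need unequal weights because the $p_i$ need not be equal.

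Our proof follows Hörmander's $L^2$ method [Hör65]. Its pointwise step is a reverse Cauchy–Schwarz inequality of the kind underlying the Alexandrov–Fenchel inequality; compare [SvH19].

**Subset selection.** Submodularity gives the ratio $1-1/e$ [NWF78]. This is optimal for arbitrary joint distributions unless P = NP, since they encode maximum coverage [Fei98]. Approximation schemes are known for independent variables [MNPR20].

## 2 Preliminaries

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

### 2.1 Gaussian Inequalities

We use the following standard results.

- **Ehrhard's inequality** [Ehr83]. If $u$ is concave, then $y\mapsto\Phi^{-1}(\Pr[u(g)>y])$ is concave.
- **Concentration.** If $u$ is $L$-Lipschitz, then $\Pr[u(g)\ge\mathbb Eu(g)+y]\le e^{-y^2/(2L^2)}$ for $y\ge0$.
- **Log-concavity** (see [LV07]). Under a log-concave probability measure, the mass of $\{x:t\cdot x>y\}$ is log-concave in $y$. A halfspace containing the barycenter has mass at least $1/e$.

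### 2.2 Maxima of Independent Gaussians

Let $E$ be a standard exponential variable. For real $x\ge1$ put
$$a_x=\mathbb E\,\Phi^{-1}(e^{-E/x}).$$
This agrees with the earlier definition at integers, and $a_x\ge a_1=0$. Since $\ln\Phi$ is increasing and concave, its inverse is convex. Hence $p\mapsto a_{1/p}$ and its square are convex on $(0,1]$.

For $p\in(0,1)$ put
$$z=z(p)=\bar\Phi^{-1}(p),\qquad m=\varphi(z)/p,\qquad \kappa(p)=m(m-z).$$
A standard Gaussian conditioned to exceed $z$ has mean $m$ and variance $1-\kappa(p)$, so $0<\kappa(p)<1$.

As $p\to0$ we have $z^2\sim2\ln(1/p)$, and the Mills ratio expansion gives $m=z+z^{-1}-2z^{-3}+O(z^{-5})$. Moreover,
$$\kappa(p)=1-z^{-2}+O(z^{-4}),\qquad a_{1/p}^2=z^2+2\gamma+O(z^{-2}).\tag{4}$$

The first estimate is immediate. For the second, which is classical, let $\zeta(\ell)=z(e^{-\ell})$, so that $\zeta'=1/m$ and $\zeta''=-\kappa/m^3$. Then
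$$a_{1/p}=\mathbb E\,\zeta\big(\ln(1/p)-\ln E+O(pE)\big).$$
Apply Taylor's formula on the event $|\ln E|\le\frac12\ln(1/p)$. The complement has probability $O(\sqrt p)$ and is negligible by Cauchy–Schwarz. Since $\mathbb E[-\ln E]=\gamma$, we obtain $a_{1/p}=z+\gamma/z+O(z^{-3})$.

## 3 Proper Sparsification of Gaussian Processes

Theorem 1 comes from iterating the following bound.

**Proposition 6 (Deleting one point).** *There are numbers $\theta_N\ge0$ with $\theta_N=1-O(1/\ln N)$ such that every set $T$ of $N\ge2$ points contains a point $t$ with*
$$w(T)-w(T\setminus\{t\})\le\frac{w(T)}{N(a_N^2+\theta_N)}.$$

We first prove Theorem 2, then the proposition.

### 3.1 Concavity of Fernique's Functional

Assume $N\ge2$. Let $\mu$ be the standard Gaussian measure on $\mathbb R^N$, with density $\varphi_N$, and let $\partial_j^*=x_j-\partial_j$ be the adjoint of $\partial_j$ in $L^2(\mu)$.

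Call a vector field $V$ *solenoidal* if it is smooth, has compact support, and satisfies $\sum_j\partial_j^*V_j=0$. The last condition says that $\varphi_NV$ is divergence-free. For a field $\Omega$ of antisymmetric matrices, write $(\nabla^*\Omega)_i=\sum_j\partial_j^*\Omega_{ij}$.

**Lemma 7.** *Let $f$ be smooth, and suppose its Hessian $h$ satisfies $\eta I\preceq h\preceq\eta^{-1}I$ for some $\eta>0$. For every solenoidal $V$ there is an antisymmetric $\Omega\in L^2(\mu)$ with $\nabla^*\Omega=V$ as distributions and*
$$\int\mathrm{tr}(\Omega^{\mathsf T}h\Omega)\,d\mu\le\int V\cdot hV\,d\mu.$$

*Proof.* For an antisymmetric field $\Omega$, put $\Theta=h\Omega+\Omega h$ and
$$(\mathsf d\Omega)_{ijl}=\partial_i\Theta_{jl}+\partial_j\Theta_{li}+\partial_l\Theta_{ij},\qquad|\mathsf d\Omega|^2=\sum_{i<j<l}(\mathsf d\Omega)_{ijl}^2.$$

**Step 1: A Bochner identity.** Let $\Omega$ be smooth with compact support, and let $U=\nabla^*\Omega$. Repeated indices are summed in this step. The tensor $\partial_jh_{ik}$ is fully symmetric, so it vanishes when contracted with an antisymmetric pair of indices. We use this in two integrations by parts, together with $\partial_j\partial_l^*=\delta_{jl}+\partial_l^*\partial_j$:
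$$\begin{aligned}\int U\cdot hU\,d\mu&=\int\Omega_{ij}h_{ik}\,\partial_jU_k\,d\mu\\&=\int\Omega_{ij}h_{ik}\big(\Omega_{kj}+\partial_l^*\partial_j\Omega_{kl}\big)\,d\mu\\&=\int\big(\mathrm{tr}(\Omega^{\mathsf T}h\Omega)+R\big)\,d\mu,\end{aligned}$$
where $R=h_{ik}\,\partial_l\Omega_{ij}\,\partial_j\Omega_{kl}$.

**Step 2: A pointwise bound.** We claim that $R\ge-|\mathsf d\Omega|^2/(6\eta)$. Both sides are invariant under orthogonal changes of coordinates, so assume $h=\mathrm{diag}(h_1,\dots,h_N)$ at the given point. Then
$$R=\sum_{i,j,l}h_i\,\partial_l\Omega_{ij}\,\partial_j\Omega_{il}.$$
Terms with $i\in\{j,l\}$ vanish, and terms with $j=l$ are nonnegative.

Consider three distinct indices, say $1,2,3$, and set $u=(\partial_1\Omega_{23},\partial_2\Omega_{31},\partial_3\Omega_{12})$. These indices contribute $-2q(u)$ to $R$, where
$$q(u)=h_1u_2u_3+h_2u_3u_1+h_3u_1u_2.$$
In $(\mathsf d\Omega)_{123}$ the third derivatives of $f$ cancel in pairs, leaving
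$$(\mathsf d\Omega)_{123}=(h_2+h_3)u_1+(h_3+h_1)u_2+(h_1+h_2)u_3.$$
Therefore
$$q(u_1-y,u_2-y,u_3-y)=(h_1+h_2+h_3)y^2-(\mathsf d\Omega)_{123}\,y+q(u).$$
The left side is nonpositive when $y$ is the median of $u_1,u_2,u_3$, so the discriminant is nonnegative. This gives $2q(u)\le(\mathsf d\Omega)_{123}^2/(6\eta)$. Summing over triples proves the claim.

Together with Step 1, we obtain
$$\int\mathrm{tr}(\Omega^{\mathsf T}h\Omega)\,d\mu\le\int\nabla^*\Omega\cdot h\,\nabla^*\Omega\,d\mu+\frac1{6\eta}\int|\mathsf d\Omega|^2\,d\mu.\tag{5}$$

**Step 3: Extension to $L^2$.** Inequality (5) remains valid whenever $\Omega$, $\nabla^*\Omega$ and $\mathsf d\Omega$ lie in $L^2(\mu)$. Both operators are of first order, with smooth coefficients and bounded principal part. Multiplying by a cutoff at radius $M$ therefore creates commutator errors of size $O(|\Omega|/M)$, which reduces the claim to compact support. For compactly supported $\Omega$, Friedrichs' lemma [Fri44] says that the mollifications converge in $L^2$ together with their images under both operators.

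**Step 4: The minimal solution.** The compactly supported Poincaré lemma, applied to $\varphi_NV$, gives a smooth compactly supported solution of $\nabla^*\Omega=V$. The $L^2(\mu)$ solutions thus form a nonempty closed affine space. Let $\Omega$ minimize $\int\mathrm{tr}(\Omega^{\mathsf T}h\Omega)\,d\mu$ over this space.

If $\Xi_{ijl}$ is a fully antisymmetric test field, then $\Omega'_{ij}=\sum_l\partial_l^*\Xi_{ijl}$ satisfies $\nabla^*\Omega'=0$. By minimality,
$$0=2\int\mathrm{tr}(\Omega^{\mathsf T}h\Omega')\,d\mu=\sum_{i,j,l}\int\Theta_{ij}\,\partial_l^*\Xi_{ijl}\,d\mu.$$
Hence $\mathsf d\Omega=0$ as a distribution, and (5) completes the proof. ∎

We next pass to a maximum of affine functions. Let $t_1,\dots,t_N$ be a basis of $\mathbb R^N$, and let $f(x)=\max_i(t_i\cdot x+c_i)$. Let $C_i$ be the open convex cell on which the $i$th term is the unique maximum. The Hessian $h$ of $f$ is now a matrix-valued measure. On the interface between $C_i$ and $C_j$, it equals $(t_i-t_j)(t_i-t_j)^{\mathsf T}/\|t_i-t_j\|$ times surface measure. Write
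$$\langle U,V\rangle_h=\int\varphi_N\,U\cdot(dh)V.$$
Vector fields of finite norm, modulo those of norm zero, form a Hilbert space.

**Lemma 8.** *For this $f$ and every symmetric matrix $B$, there is a constant vector $v$ with*
$$\|Bx+v\|_h^2\le\beta:=\int\varphi_N\,\mathrm{tr}(B^2\,dh).$$

*Proof.* We first show that every solenoidal $V$ satisfies
$$\langle Bx,V\rangle_h^2\le\beta\,\|V\|_h^2.\tag{6}$$
Suppose for the moment that $f$ is as in Lemma 7, and take the field $\Omega$ provided there. In $L^2(\mu)$, the field $V$ is orthogonal to $\nabla(Bx\cdot\nabla f)=hBx+B\nabla f$. Thus
$$\langle Bx,V\rangle_h=-\int B\nabla f\cdot\nabla^*\Omega\,d\mu=-\int\mathrm{tr}(Bh\Omega^{\mathsf T})\,d\mu.$$
The integration by parts is valid because $\nabla f$ is Lipschitz. Cauchy–Schwarz for $Bh^{1/2}$ and $\Omega h^{1/2}$, followed by Lemma 7, gives (6).

For the piecewise affine $f$, apply this to a mollification of $f$ plus $\eta\|x\|^2$, and let both perturbations tend to zero. Each of the three integrals in (6) is the integral of the function against a fixed Schwartz function, so (6) passes to the limit.

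Now decompose $Bx=V_0+U$, where $V_0$ lies in the closure of the solenoidal fields and $U$ is orthogonal to them. By (6), $\|V_0\|_h^2\le\beta$.

The locally finite vector measure $hU$ annihilates every divergence-free test field. It therefore equals $\nabla\chi$ for a locally integrable function $\chi$. Since $h$ vanishes on $C_i$, this function equals a constant $\chi_i$ there.

Choose $v$ with $t_i\cdot v=-\chi_i$ for all $i$. Then $\chi=-v\cdot\nabla f$ almost everywhere, so $hU=-hv$. Hence $Bx+v=V_0$ in the Hilbert space. ∎

*Proof of Theorem 2.* The function $F(\Sigma,c)-p\cdot c$ is unchanged when a constant is added to all the $c_i$. It is also at least $(\min_ip_i)(\max_ic_i-\min_ic_i)$, so its infimum is attained.

Since $F$ is continuous in $\Sigma$ uniformly in $c$, the function $W_p$ is continuous. It therefore suffices to prove concavity along segments of positive definite matrices.

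Fix $\Sigma=MM^{\mathsf T}$ with $M$ invertible, and a minimizer $c$ for $\Sigma$. Any symmetric direction can be written as $2MBM^{\mathsf T}$ with $B$ symmetric. Let $f(x)=\max_i(Mx+c)_i$, and take $v$ from Lemma 8. For small $|s|$, let $Y_s\sim N(sv,I+2sB)$ and
$$G(s)=\mathbb Ef(Y_s)-p\cdot(c+sMv).$$
Then $G(s)\ge W_p(\Sigma+2sMBM^{\mathsf T})$, with equality at $s=0$. Moreover,
$$G''(0)=\|Bx+v\|_h^2-\beta\le0.$$

To verify the identity, regard each side as a linear functional of $f$. Each is the integral of $f$ against a polynomial times $\varphi_N$. On $f(x)=e^{\xi\cdot x}$ both equal $(\xi\cdot v+\xi\cdot B\xi)^2e^{\|\xi\|^2/2}$, so the two polynomials coincide.

Thus, at every interior point of a segment, $W_p$ is touched from above by a smooth function with nonpositive second derivative. If $W_p$ were not concave on the segment, subtracting a suitable affine function and a small multiple $\eta s^2$ would produce an interior local minimum. At that point $G''\ge2\eta>0$, a contradiction. ∎

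### 3.2 Deleting One Point

*Proof of Proposition 6.* Let $X=(X_1,\dots,X_N)$ be the process on $T$. Write $\Sigma$ for its covariance and $w=w(T)$. By continuity we may assume that $\Sigma$ is positive definite. Define
$$P_i(y)=\Pr\Big[X_i-\max_{j\ne i}X_j>y\Big],\qquad p_i=P_i(0),\qquad D_i=-P_i'(0).$$
Then $p_i=\partial_{c_i}F(\Sigma,0)>0$ and $D_i=\partial_{c_i}^2F(\Sigma,0)>0$. Deleting the $i$th point decreases $w$ by $\Delta_i=\int_0^\infty P_i(y)\,dy$.

**Step 1: Near-ties are frequent.** Since $F$ is convex in $c$ with gradient $p$ at zero, $W_p(\Sigma)=w$. Let $\Lambda=\mathrm{diag}(\sigma_i^2)$ with $\sigma_i\ge0$. For $0\le s\le1$, Theorem 2 gives
$$(1-s)w+sW_p(\Lambda)\le F\big((1-s)\Sigma+s\Lambda,\,0\big),$$
with equality at $s=0$. By homogeneity and the heat equation, the right side has derivative $-\frac12w+\frac12\sum_i\sigma_i^2D_i$ at zero. Hence
$$2W_p(\Lambda)\le w+\sum_i\sigma_i^2D_i.\tag{7}$$

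To bound the left side, let $Z_i$ be independent standard Gaussians. The variables $E_i=-\ln\Phi(Z_i)$ are independent standard exponentials. The index $\tau$ minimizing $E_i/p_i$ has law $p$, and the minimum is a standard exponential independent of $\tau$. Thus $\mathbb E[Z_i\mid\tau=i]=a_{1/p_i}$, and (3) gives
$$W_p(\Lambda)\ge\sum_i\sigma_ip_ia_{1/p_i}.$$
Taking $\sigma_i=p_ia_{1/p_i}/D_i$ in (7), we obtain
$$\sum_i\frac{p_i^2\,a_{1/p_i}^2}{D_i}\le w.\tag{8}$$

**Step 2: Near-ties make deletion cheap.** The lead $X_i-\max_{j\ne i}X_j$ is a concave function of $g$, so $\Phi^{-1}\circ P_i$ lies below its tangent at zero. With $z_i=z(p_i)$, this says
$$P_i(y)\le\bar\Phi\Big(z_i+\frac{D_i}{\varphi(z_i)}\,y\Big)\qquad\text{for all }y\in\mathbb R.\tag{9}$$
Since $\int_z^\infty\bar\Phi=p(m-z)$ and $\varphi(z)=pm$, integration gives $\Delta_i\le p_i^2\kappa(p_i)/D_i$.

**Step 3: Combining the bounds.** Substituting into (8) yields
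$$\Big(\min_i\Delta_i\Big)\sum_i\frac{a_{1/p_i}^2}{\kappa(p_i)}\le w.$$
Each summand is at least $a_{1/p_i}^2$. At least $N-\sqrt N$ indices have $p_i\le N^{-1/2}$, and by (4) their summands are at least $a_{1/p_i}^2+1-O(1/\ln N)$. Finally, Jensen's inequality gives $\sum_ia_{1/p_i}^2\ge Na_N^2$. The sum is therefore at least $N(a_N^2+\theta_N)$, with $\theta_N$ as claimed. ∎

### 3.3 Proof of Theorem 1

By enlarging $C$, we may assume that $k$ is large. For $k<j\le N$, Proposition 6 gives
$$\ln\frac{w(T_j)}{w(T_{j-1})}\le\frac1{j(a_j^2+1)}+O\Big(\frac1{j\ln^3j}\Big).$$

Put $b(x)=\sqrt{z(1/x)^2+2\gamma}$. By (4), $b(x)=a_x(1+O(\ln^{-2}x))$. Also,
$$(\ln b)'(x)=\frac{z/m}{x\,b(x)^2}=\frac1{x\big(b(x)^2+1+O(1/\ln x)\big)}.$$
Integrating over $[j-1,j]$ and comparing, we find
$$\ln\frac{w(T_j)}{w(T_{j-1})}\le\ln\frac{b(j)}{b(j-1)}+O\Big(\frac1{j\ln^3j}\Big).$$
The errors sum to $O(\ln^{-2}k)$, which proves (1).

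For (2), inequality (1) bounds $s(N,\varepsilon)$ above by the least $k$ with $(1-C/\ln^2k)a_k\ge\rho a_N$. An orthonormal set bounds it below by the least $k$ with $a_k\ge\rho a_N$. Both integers satisfy
$$a_k^2=\rho^2a_N^2+o(1).$$
By (4) and $\bar\Phi(z)\sim\varphi(z)/z$, we have $x\sim\sqrt{2\pi}\,a_x\,e^{a_x^2/2-\gamma}$. Applying this at $x=k$ and at $x=N$ gives, for both integers,
$$k\sim\rho\,N^{\rho^2}\big(e^{-\gamma}\sqrt{2\pi}\,a_N\big)^{1-\rho^2}.$$
Since $a_N\sim\sqrt{2\ln N}$, this is (2). ∎

### 3.4 Multiplicative Approximation for Norms

We use two results from Section 3 of [DNOS24]. Assume $w(T)=1$.

1. For every $\delta>0$, the set $T$ has a partition into $O_\delta(1)$ parts, each assigned a level $\ell\ge1$. At most $2^{2^\ell}$ parts have level $\ell$, and each of these has diameter at most $\delta2^{-\ell/2}$.
2. If $T$ is symmetric, then $\Pr[f_T(g)\le\eta]\le10\eta$ for $0<\eta<1/2$.

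*Proof of Theorem 3, upper bound.* Normalize so that $w(T)=1$. Take $\delta$ small enough that $\rho'=1-\varepsilon+2\delta^{1/4}<1$. In each part $P$, Theorem 1 provides a subset $S_P$ of size at most $N^{\rho'^2+o(1)}$ with $w(S_P)\ge\rho'w(P)$. Fix $s_P\in S_P$, and let $S=\bigcup_P(S_P\cup-S_P)$.

By concentration, outside an event of probability $3\sum_{\ell\ge1}2^{2^\ell}e^{-2^\ell/(2\delta)}$, every part satisfies
$$f_P(g)\le X_{s_P}+w(P)+\sqrt\delta,\qquad f_{\pm S_P}(g)\ge\pm X_{s_P}+\rho'w(P)-\sqrt\delta.$$
When these inequalities hold,
$$f_S(g)\ge\max_P\big(|X_{s_P}|+\rho'w(P)\big)-\sqrt\delta\ \ge\ \rho'f_T(g)-2\sqrt\delta.$$
The right side is at least $(1-\varepsilon)f_T(g)$ unless $f_T(g)<\delta^{1/4}$, which has probability at most $10\delta^{1/4}$. Letting $\delta\to0$ sufficiently slowly with $N$ completes the proof. ∎

## 4 Proper Sparsification of Intersections of Narrow Halfspaces

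We again delete one constraint at a time. The Gaussian areas of the facets take the place of the densities $D_i$. Write $K_t$ for the set obtained from $K$ by dropping constraint $t$, and put $\alpha_t=\mathrm{Vol}(K_t\setminus K)$. The sets $K_t\setminus K$ are disjoint, so $\sum_t\alpha_t\le1$.

**Lemma 9.** *Suppose $K$ is as in Theorem 4, has $j\ge900$ constraints, and satisfies $v:=\mathrm{Vol}(K)\ge j^{-1/2}$. Then $\alpha_t\le24r^2/(j\ln j)$ for some $t$.*

*Proof.* We may assume that every $\alpha_t$ is positive. Let $A_t$ be the Gaussian surface measure of the facet with normal $t$, and let $b$ be the Gaussian barycenter of $K$.

The function $Q(y)=\mathrm{Vol}(K_t\cap\{t\cdot x>y\})$ is log-concave. It satisfies $Q(r_t)=\alpha_t$, $Q'(r_t)=-A_t$ and $Q(t\cdot b)\ge v/e$. The tangent to $\ln Q$ at $r_t$ therefore gives
$$\alpha_t\ln\frac{v}{e\alpha_t}\le A_t(r_t-t\cdot b).\tag{10}$$
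The right side is nonnegative because $b\in K$.

Following Nazarov [Naz03], erect an outward half-infinite prism on each facet. These prisms are disjoint and have measures $A_t\bar\Phi(r_t)/\varphi(r_t)\ge A_t/(r+1)$. Thus $\sum_tA_t\le r+1$.

The divergence theorem gives $\sum_tA_t\,t=-vb$, and Cauchy–Schwarz gives $v\|b\|^2\le1$. Hence the right sides of (10) sum to at most $r(r+1)+1\le3r^2$.

At least $j/2$ constraints have $\alpha_t\le2/j$. For each of them, the logarithm in (10) is at least $\ln(\sqrt j/(2e))\ge\frac14\ln j$. Averaging over these constraints proves the lemma. ∎

*Proof of Theorem 4, upper bound.* Let
$$k=\Big\lceil\max\big\{900,\ 16\varepsilon^{-2},\ N^{1-\varepsilon/(100r^2)}\big\}\Big\rceil,$$
and assume $k<N$. Repeatedly delete the constraint with the smallest $\alpha_t$ until $k$ remain.

Consider the step with $j$ constraints. If the current volume is below $j^{-1/2}$, then after the deletion it is below $j^{-1/2}+j^{-1}\le\varepsilon/2$. Otherwise Lemma 9 applies. Summing the increments after the last step of the first kind, or over all steps if there is none, gives
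$$\mathrm{Vol}(L)\le\max\{\mathrm{Vol}(K),\varepsilon/2\}+24r^2\ln\frac{\ln N}{\ln k}\le\mathrm{Vol}(K)+\varepsilon.\qquad∎$$

## 5 Algorithmic Applications

*Proof of Theorem 5.* Let $S^*$ be an optimal $k$-point set, and normalize so that $w(S^*)=1$. Start from any $k$-point set $S$. In each round, add the point that increases $w$ the most, and then delete the point whose removal decreases it the least.

The pointwise inequality
$$f_{S^*}(g)\le f_S(g)+\sum_{t\in S^*}(X_t-f_S(g))_+$$
shows that the best addition gains at least $(1-w(S))/k$. By Proposition 6, the best deletion loses at most a fraction $\theta=1/((k+1)a_{k+1}^2)$ of the current value, and $\theta<1$.

If all widths are estimated to within $\eta$, the new set $S'$ therefore satisfies
$$1-w(S')\le\Big(1-\frac1k\Big)(1-w(S))+\theta+4\eta.$$
After $i$ rounds, $1-w(S)\le e^{-i/k}+a_k^{-2}+4k\eta$. Take $i=\lceil k\ln(2/\varepsilon)\rceil$ and $\eta=\varepsilon/(8k)$.

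To estimate $w(S)$, average independent samples of $f_S(g)-X_s$ for a fixed $s\in S$. This variable is $\mathrm{diam}(T)$-Lipschitz in $g$. Every pair has $w(\{s,t\})=\|s-t\|/\sqrt{2\pi}\le1$, so $\mathrm{diam}(T)\le\sqrt{2\pi}$. By concentration, polynomially many samples suffice for all the estimates. ∎

## 6 Lower Bounds

Orthonormal sets gave the lower bound in (2). It remains to prove the optimality claims in Theorems 3 and 4.

### 6.1 Norms

Take $T=\{\pm e_1,\dots,\pm e_{N/2}\}$, so that $f_T$ is the $\ell_\infty$ norm. If $|S|\le N^\alpha$ for a fixed $\alpha>0$, then with probability $1-o(1)$,
$$f_S(g)\le(1+o(1))\sqrt{2\alpha\ln N}\qquad\text{and}\qquad f_T(g)\ge(1-o(1))\sqrt{2\ln N}.$$
The guarantee of Theorem 3 therefore requires $\alpha\ge(1-\varepsilon)^2$.

### 6.2 Intersections of Halfspaces

We intersect independent copies of the polytope example in Section 6.1 of [DNOS24], rescaled to width $r$. Fix $r\ge1$ and $\varepsilon\le1/100$. Put $q=\bar\Phi(r/2)$, $M=\lceil1/q\rceil$ and $\rho=1-50\varepsilon/r^2$. Let $K$ be defined by the $N=Md$ constraints
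$$x_i+\frac{r}{2a_d}\,y_{ij}\le r\qquad(1\le i\le M,\ 1\le j\le d).$$
Each bounding hyperplane is within distance $r$ of the origin.

As $d\to\infty$, the ratio $\max_jy_{ij}/a_d$ tends to $1$ in probability, so $\mathrm{Vol}(K)\to\Phi(r/2)^M$. If $L$ keeps at most $d^{\rho^2}$ constraints, then with probability $1-o(1)$ every retained $y_{ij}$ is at most $(\rho+o(1))a_d$. Uniformly over such $L$,
$$\mathrm{Vol}(L)\ge\Phi\big(r/2+25\varepsilon/r\big)^M-o(1).$$

For $0\le s\le1/r$,
$$\frac{d}{ds}\Phi(r/2+s)^M\ge\frac{\varphi(r/2)}{eq}\,(1-q)^{1/q}\ge\frac r{8e}.$$
Hence $\mathrm{Vol}(L\setminus K)\ge25\varepsilon/(8e)-o(1)>\varepsilon$ for large $d$. Every proper $\varepsilon$-approximator therefore keeps more than $d^{\rho^2}$ constraints, and $d^{\rho^2}\ge N^{1-100\varepsilon/r^2}$ for large $d$. ∎
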